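# Optimal Dynamic Minimax Regret for Robust Multi-Source Training Without Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained on several data sources is often judged by its worst source, and the identity of that source changes during training. Dynamic minimax regret charges an algorithm for the worst source at every step. For $K$ sources, $T$ steps and one fresh mini-batch per step, Zang et al. (2026) bound this regret by $\tilde O(K^{1/4}T^{3/4})$ for convex losses and state that the rate is optimal. We show that the optimal rate is $\Theta(\sqrt{KT\ln K})$. Our algorithm, LEXP-AOGD, plays the running average of online gradient descent and gives an exponential-weights sampler a linearly extrapolated loss. It evaluates one loss and one gradient per step and never revisits data. With one random restart, its guarantee covers all discount factors in $[0,1]$. We prove a matching lower bound for large $T$, including the factor $\sqrt{\ln K}$, that holds even when replay is allowed. Finally, for fixed $K$, regret $\tilde O(\sqrt T)$ remains attainable when the sampler sees nothing except raw mini-batch losses.

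## 1 Introduction

Post-training data for large language models come from many sources, such as mathematics, code and dialogue. Good average performance can conceal failure on one of them. Group-distributionally robust optimization (GDRO) therefore minimizes the largest expected loss over the sources (Sagawa et al., 2020). Its standard guarantees concern an average of the iterates (Haghtalab et al., 2022; Soma et al., 2022; Zhang et al., 2023). They do not control the models that are actually used during training.

Dynamic minimax regret does control those models. Zang et al. (2025) obtain the rate $O(\sqrt{KT\ln T})$ by re-evaluating past samples at the current parameter. Zang et al. (2026) remove this costly replay with an algorithm called DUCB-OGD, and their rate becomes $\tilde O(K^{1/4}T^{3/4})$. The loss comes from stale observations: their sampler must forget old losses, and their optimizer must move slowly enough for the sampler to keep up.

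We show that old observations need not be forgotten. When the played parameter is a running average, one inner product turns each mini-batch loss into a *look-ahead loss*. The time average of a source's expected look-ahead losses is an upper bound on its loss at the *current* parameter. A sampler that competes with one fixed source therefore controls the worst source at every step. Appendix A discusses earlier work and the tools we borrow from it.

We make three contributions.

1. We prove a regret bound of $O(\sqrt{KT\ln K})$ without replay. It improves the $T^{3/4}$ rate, extends the range of discount factors from $[1-T^{-1},1]$ to $[0,1]$, and also improves the replay-based bound.
2. We prove a matching lower bound. For convex sample losses it is also tight in the loss range, the Lipschitz constant and the diameter.
3. We obtain regret $\tilde O(K^3\sqrt T)$ with a sampler that sees only raw losses. Hence the $\tilde\Omega(K^{1/4}T^{3/4})$ lower bound stated by Zang et al. (2026) fails even under the narrowest reading of their feedback model.

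## 2 Problem Setup

There are $K\ge2$ sources with distributions $\mathcal D^1,\dots,\mathcal D^K$, and a differentiable loss $\ell(\theta,X)$ with $\theta\in\Theta$. Put
$$
\mu^k(\theta):=\mathbb E_{X\sim\mathcal D^k}[\ell(\theta,X)],\qquad F(\theta):=\max_{k\in[K]}\mu^k(\theta).
$$
Let $\theta^\star$ minimize $F$, and put $F^\star:=F(\theta^\star)$. We use the nonnegative gaps
$$
\mathcal E(\theta):=F(\theta)-F^\star,\qquad \Delta^k(\theta):=F(\theta)-\mu^k(\theta).
$$

At step $t$, the *optimizer* holds a parameter $\theta_t$ and the *sampler* picks a source $k_t$. A mini-batch is drawn from that source. The only feedback is its average loss $f_t$ and average gradient $g_t$ at $\theta_t$.

Zang et al. (2026, Section 3.1) let the sampler observe $(k_\tau,\theta_\tau,f_\tau)_{\tau<t}$. We call this a *trajectory sampler*. Their Section 2 can be read as allowing only $(k_\tau,f_\tau)_{\tau<t}$. We call that a *loss-only sampler*. We treat both.

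**Definition 1 (Dynamic Minimax Regret; Zang et al., 2026).** The undiscounted regret is $R:=\sum_{t=1}^T\mathcal E(\theta_t)$. For $\rho\in[0,1]$, let $\omega_t^\rho:=T\rho^{T-t}/\sum_{\tau=1}^T\rho^{T-\tau}$, with $0^0=1$. The normalized $(\rho,\gamma)$-discounted regret is
$$
R^{\rho,\gamma}:=\sum_{t=1}^T\omega_t^\rho\big(\mu^{k_t}(\theta_t)-\mu^{k_t}(\theta^\star)\big)+\sum_{t=1}^T\omega_t^\gamma\,\Delta^{k_t}(\theta_t).
$$
The first sum is the optimization regret and the second is the bandit regret.

We bound these sums through the nonnegative per-step costs
$$
o_t:=\mathbb E\big[\mathcal E(\theta_t)+\Delta^{k_t}(\theta^\star)\big],\qquad b_t:=\mathbb E\big[\Delta^{k_t}(\theta_t)\big].
$$
A *random restart* draws $T'$ uniformly from $\{0,\dots,T-1\}$ before training, runs the algorithm for $T'$ steps, and runs a fresh copy for the remaining steps. Both players know $T'$. The next result is proved in Appendix C.1.

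**Proposition 1 (Regret Reduction).** *Suppose $\sum_{t\le T}o_t\le U$ and $\sum_{t\le T}b_t\le U$. Then $\mathbb E[R]\le\mathbb E[R^{1,1}]\le U$, and $\mathbb E[R^{\rho,\gamma}]\le4U$ for $\rho,\gamma\in[1-T^{-1},1]$. With a random restart, $\mathbb E[R^{\rho,\gamma}]\le4U$ for all $\rho,\gamma\in[0,1]$.*

The following assumptions hold throughout, with $C,G,D>0$ known.

**Assumption 1 (Bounded Domain).** $\Theta\subset\mathbb R^d$ is compact and convex, with Euclidean diameter at most $D$.

**Assumption 2 (Bounded Lipschitz Loss).** $\ell(\theta,X)\in[0,C]$ and $\|\nabla\ell(\theta,X)\|\le G$ for all $\theta\in\Theta$ and all $X$.

**Assumption 3 (Independent Sampling).** Each mini-batch consists of fresh i.i.d. samples from the selected source.

Zang et al. (2026) assume that unprojected iterates stay in a convex set of diameter $D$. We enforce this with the projection $\Pi$ onto $\Theta$.

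## 3 Method

### 3.1 LEXP-AOGD: High-level Description

The algorithm pairs look-ahead exponential weights (LEXP) with averaged online gradient descent (AOGD). Both use a linear model of the current mini-batch loss, truncated from below:
$$
h_t(w):=\max\{a,\ f_t+\langle g_t,w-\theta_t\rangle\}.
$$
In general we set $(a,B):=(-GD,\ C+2GD)$, and the truncation has no effect on $\Theta$. If every $\ell(\cdot,X)$ is convex, we may set $(a,B):=(0,C)$. In both cases $h_t$ maps $\Theta$ into $[a,a+B]$.

**Optimizer.** Start from any $w_1=\theta_1\in\Theta$. Let $v_t:=g_t$ if $f_t+\langle g_t,w_t-\theta_t\rangle\ge a$, and $v_t:=0$ otherwise. This is a subgradient of $h_t$ at $w_t$. With $\eta_t:=D/(G\sqrt t)$, update
$$
w_{t+1}:=\Pi(w_t-\eta_tv_t),\qquad \theta_{t+1}:=\frac{t\,\theta_t+w_{t+1}}{t+1}. \tag{1}
$$
Losses and gradients are evaluated only at $\theta_t$, the point at which regret is charged.

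**Sampler.** The *look-ahead loss* is $y_t:=h_t(w_t)$. The sampler runs Exp3-IX (Neu, 2015) on $z_t:=1-(y_t-a)/B\in[0,1]$. With $\lambda_t:=\sqrt{\ln K/(Kt)}$, it draws $k_t\sim p_t$, where
$$
p_t^k\propto\exp\Big(-\lambda_t\sum_{\tau<t}\hat z_\tau^k\Big),\qquad \hat z_t^k:=\frac{z_t\,\mathbb 1\{k_t=k\}}{p_t^k+\lambda_t}. \tag{2}
$$

In the simplest implementation, the optimizer passes the scalar $y_t$ to the sampler. Appendix B gives a variant in which a trajectory sampler computes $y_t$ itself.

### 3.2 Main Theoretical Results

We state the results and the main steps here. Complete proofs are in Appendix C. Put
$$
M:=\tfrac32GD+5B\sqrt{K\ln K}.
$$

**Theorem 2 (Dynamic Minimax Regret of LEXP-AOGD).** *Suppose every $\mu^k$ is convex. For all $T\ge1$ and $\rho,\gamma\in[1-T^{-1},1]$, LEXP-AOGD satisfies*
$$
\mathbb E[R^{\rho,\gamma}]\le12M\sqrt T=18\,GD\sqrt T+60\,B\sqrt{KT\ln K}.
$$
*With a random restart, the same bound holds for all $\rho,\gamma\in[0,1]$. With $B=C+2GD$ and the bound doubled, both statements hold for the variant with a trajectory sampler.*

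The proof rests on one inequality. Let $\bar h_t^k(w)$ be the expectation of $h_t(w)$ given the past and $k_t=k$. For every source $k$ and every $t$, convexity gives
$$
t\,\mu^k(\theta_t)\le\sum_{\tau=1}^t\bar h_\tau^k(w_\tau). \tag{3}
$$
The right side is the cumulative gain of a fixed arm in the sampler's bandit problem. Up to the sampler's regret, it is at most $\sum_{\tau\le t}h_\tau(w_\tau)$, which is the optimizer's cumulative loss. Comparing the optimizer with $\theta^\star$ gives the first of two bounds.

**Proposition 3 (Optimization Regret).** *Suppose every $\mu^k$ is convex. For every $t\ge1$,*
$$
t\,\mathbb E[\mathcal E(\theta_t)]+\sum_{\tau=1}^t\mathbb E[\Delta^{k_\tau}(\theta^\star)]\le M\sqrt t .
$$
*Consequently $\sum_{t\le T}o_t\le3M\sqrt T$.*

For the second bound, we compare the optimizer with the played sequence $\theta_t$ itself. This comparator always moves toward the optimizer's next point, so its motion adds nothing to the regret of gradient descent.

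**Proposition 4 (Bandit Regret).** *Suppose every $\mu^k$ is convex. Then $\sum_{t\le T}b_t\le3M\sqrt T$.*

*Proof of Theorem 2.* By Propositions 3 and 4, Proposition 1 applies with $U=3M\sqrt T$. For the trajectory variant, Appendix C.3 proves both propositions with $2M$ in place of $M$. $\square$

**Corollary 5 (Last Iterate and Discounted Averages).** *Suppose every $\mu^k$ is convex. Without a restart, $\mathbb E[\mathcal E(\theta_t)]\le M/\sqrt t$ for every $t$. For every $\gamma\in[0,1]$, the average $\tilde\theta_T^\gamma:=T^{-1}\sum_t\omega_t^\gamma\theta_t$ satisfies $\mathbb E[\mathcal E(\tilde\theta_T^\gamma)]\le2M/\sqrt T$.*

*Proof.* The first claim is contained in Proposition 3. The weights $\omega_t^\gamma$ are nondecreasing with mean one, so Chebyshev's sum inequality gives $\sum_t\omega_t^\gamma/\sqrt t\le2\sqrt T$. Now use the convexity of $\mathcal E$. $\square$

**Theorem 6 (Lower Bound).** *Let mini-batches have size one. Put $\kappa:=GD/C$, and suppose*
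$$
T\ge\max\{K\ln K,\ \kappa^2,\ \kappa^{-2}K^2\ln K\}.
$$
*There are a domain and a loss that is affine in $\theta$, satisfying Assumptions 1 and 2, with the following property. For every $\gamma\in[0,1]$ and every algorithm, even one that stores and reuses all its samples, there are source distributions for which*
$$
\mathbb E[R^{\gamma,\gamma}]\ \ge\ \sum_{t=1}^T\omega_t^\gamma\,\mathbb E[\mathcal E(\theta_t)]\ \ge\ \frac{GD\sqrt T+C\sqrt{KT\ln K}}{1120}.
$$

For fixed $C,G,D$, the optimal rate of $R$ and of every $R^{\gamma,\gamma}$ is therefore $\Theta(\sqrt{KT\ln K})$ in this range of $T$. For convex sample losses, Theorem 2 with $B=C$ matches the lower bound up to an absolute constant.

**Theorem 7 (Loss-Only Sampler).** *Suppose every $\mu^k$ is convex. There is an algorithm with a loss-only sampler such that, for all $\rho,\gamma\in[0,1]$,*
$$
\mathbb E[R^{\rho,\gamma}]\le\tilde O\big((C+GD)K^3\sqrt T\big).
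$$
*Here $\tilde O$ hides absolute constants and logarithmic factors in $K$ and $T$.*

### 3.3 Implications

**Comparison to Static GDRO.** For the averaged iterate, Soma et al. (2022) prove an optimality gap of order $(GD+C\sqrt{K\ln K})/\sqrt T$ under convex sample losses. Corollary 5 attains this order at the played iterates, so dynamic regret costs only a constant factor more than the static criterion. Their lower bound lacks the factor $\sqrt{\ln K}$. The proof of Theorem 6 applies to any estimator and supplies that factor.

**Status of the $T^{3/4}$ Lower Bound.** Zang et al. (2026) state that every admissible sampler-optimizer algorithm has $\mathbb E[R^{1,1}]\ge\tilde\Omega(K^{1/4}T^{3/4})$ on some instance. Theorems 2 and 7 contradict this for general algorithms in their feedback model. Their argument combines separate lower bounds for online optimization and for drifting bandits. The second of these lets an adversary choose the drift, whereas here the optimizer chooses it. We make no claim about the narrower class in which the optimizer must be constant-step gradient descent.

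## 4 Conclusion

The optimal dynamic minimax regret for convex losses is $\Theta(\sqrt{KT\ln K})$ for large $T$, and replay does not improve it. Attaining it takes one extra parameter vector, $O(K)$ scalars and one inner product per step.

Our results are theoretical and require convexity; we have not tested the method on language models. The loss-only algorithm has large constants, and the best dependence on $K$ for such samplers remains open.

# Appendix

## A Related Work

**Distributionally Robust Optimization.** The regret criterion and the feedback model are due to Zang et al. (2025, 2026), the works closest to ours. Coupling gradient descent with an adversarial bandit sampler is the method of Haghtalab et al. (2022), Soma et al. (2022) and Zhang et al. (2023) for static GDRO. Their algorithms query unaveraged iterates and bound the loss of the average.

**Averaging and Linearization.** Querying gradients at a running average goes back to Nesterov and Shikhman (2015) and Cutkosky (2019). Inequality (3) is their telescoping argument, applied to each source. Dual updates driven by linearized function values appear in constrained and composite optimization (Yu et al., 2017; Zhang and Lan, 2020; Lan et al., 2021). Truncated linear models are studied by Asi and Duchi (2019), and moving comparators by Zinkevich (2003). We combine these tools under bandit source selection and show that they also control the sampler's regret against the instantaneous worst source. Our loss-only sampler uses inverse-gap weights, in the spirit of Abe and Long (1999).

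**Last-Iterate Learning in Games.** Cai et al. (2025) obtain last-iterate guarantees by playing averages in games with linear utilities. With bandit feedback, uncoupled players cannot attain the last-iterate rate $t^{-1/2}$ (Fiegel et al., 2025). Players who observe their opponent's actions can, up to logarithmic factors (Hait et al., 2026; Zhang, 2026). These last results concern matrix games, whereas our losses are general convex functions in arbitrary dimension.

**Lower Bounds.** The term $GD\sqrt T$ is classical (Agarwal et al., 2012). We include a short proof that respects the loss range $[0,C]$. A factor $K\ln K$ is known to be necessary for multi-distribution classification (Haghtalab et al., 2022) and for bandits against adaptive adversaries (Bacchiocchi et al., 2026). Theorem 6 establishes it for Euclidean convex GDRO with $C,G,D$ fixed.

## B Implementation Details

**Algorithm 1 (LEXP-AOGD).** Choose $w_1=\theta_1\in\Theta$. For $t=1,2,\dots$:

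1. Draw $k_t\sim p_t$ as in (2), and draw a mini-batch from source $k_t$.
2. Compute $f_t$ and $g_t$ at $\theta_t$, and then $y_t$ and $v_t$.
3. Add $\hat z_t^{k_t}$ to the sampler's running total for source $k_t$.
4. Compute $w_{t+1}$ and $\theta_{t+1}$ by (1).

**Trajectory Sampler.** Take $(a,B)=(-GD,C+2GD)$, so that $v_t=g_t$. The trajectory reveals $w_t=t\theta_t-(t-1)\theta_{t-1}$. Without projection it would also reveal $g_t=(w_t-w_{t+1})/\eta_t$, one step late. Two changes handle the projection and the delay.

First, by working in the affine hull of $\Theta$, we may assume that $\Theta$ contains a ball with center $x_0$ and radius $r>0$. In (1), replace $\Pi$ by
$$
P_t(x):=\Big(1-\frac1t\Big)\Pi(x)+\frac1t\Big(x_0+\frac{rx}{\sqrt{1+\|x\|^2}}\Big)\in\Theta .
$$
Second, run one copy of (2) on the odd steps and another on the even steps, each with its own clock. This variant assumes exact arithmetic; in practice one would pass $y_t$ directly.

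**Loss-Only Sampler.** Let $\Lambda:=2\ln(2T)$, and let $c$ be a sufficiently large absolute constant. Let
$$
M':=\tfrac32GD+5(4C+2GD)\sqrt{2K\ln(2K)},
$$
which is the value of $M$ for $2K$ sources and loss range $4C$. Phase $i=0,1,\dots$ has parameters
$$
\epsilon:=2^{-i}C,\qquad n:=4^i\big\lceil(2\Lambda M'/C)^2\big\rceil,\qquad H:=\lceil c\Lambda\rceil K^2n .
$$
The sampler keeps numbers $s_1,\dots,s_K$, initially equal to $C$. Throughout a phase it draws sources i.i.d. with probabilities $\pi_j\propto1/s_j$.

The phase contains one block of $2H$ steps for each $k\in[K]$ and $\nu\in\{1,\frac12,\dots,2^{-i}\}$, in a fixed order. Block $(k,\nu)$ proceeds as follows.

1. The optimizer forms two *virtual sources* for each $j\in[K]$. The first requests a mini-batch from source $j$. The second requests one from source $k$ with probability $\nu$ and from source $j$ otherwise, and adds $3\epsilon$ to the loss.
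2. The optimizer simulates $n$ steps of LEXP-AOGD on the $2K$ virtual sources, with averaged iterates $x_1,\dots,x_n$. If simulated step $m$ requests the real source $j_m$, the optimizer plays $x_m$ until the sampler draws $j_m$, and uses that mini-batch.
3. When the simulation ends, or after $H$ steps if that is earlier, the optimizer holds its parameter fixed for the rest of the block.
4. Let $\bar f_j$ be the average loss observed from source $j$ in the last $H$ steps, or zero if there is none. The sampler records
$$
\hat\Delta_{k,\nu}:=\max_j\Big(\bar f_j-\frac{s_j}{336K}\Big)-\bar f_k .
$$

At the end of the phase, the sampler sets $s_k\leftarrow\max\{\epsilon,\ 7\epsilon+\max_\nu\hat\Delta_{k,\nu}\}$ for each $k$. The schedule is fixed in advance, so the sampler needs only its own choices and the raw losses.

## C Proofs

### C.1 Proof of Proposition 1

The expectation of $\mu^{k_t}(\theta_t)-\mu^{k_t}(\theta^\star)$ is $o_t-b_t$. Hence $\mathbb E[R^{1,1}]=\sum_to_t\ge\mathbb E[R]$, and
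$$
\mathbb E[R^{\rho,\gamma}]\le\sum_t\omega_t^\rho o_t+\sum_t\omega_t^\gamma b_t. \tag{4}
$$
If $\rho\ge1-T^{-1}$, then $\sum_\tau\rho^{T-\tau}\ge T(1-e^{-1})$, so $\omega_t^\rho\le2$. This proves the claims without a restart.

With a restart, the first cost at step $t$ becomes
$$
o_t'=\frac{T-t}{T}\,o_t+\frac1T\sum_{\tau\le t}o_\tau\le\frac{T-t}{T}\,o_t+\frac UT .
$$
For every $\rho\in[0,1]$, the weights are nondecreasing and sum to $T$, so $\omega_t^\rho\le T/(T-t+1)$. Therefore $\sum_t\omega_t^\rho o_t'\le2U$. The same argument applies to $b_t$, and (4) finishes the proof. $\square$

### C.2 Proofs of Propositions 3 and 4

Let $\mathcal F_{t-1}$ be the history before step $t$. It determines $w_t$, $\theta_t$ and $p_t$. We have $h_t(\theta_t)=f_t$ and, for $w\in\Theta$,
$$
\mu^k(\theta_t)+\langle\nabla\mu^k(\theta_t),w-\theta_t\rangle\le\bar h_t^k(w)\le\mu^k(w). \tag{5}
$$
The left inequality holds because $f_t$ and $g_t$ are unbiased. If $a=-GD$, it is an equality, and the right inequality follows from convexity of $\mu^k$. If $a=0$ and the sample losses are convex, then $h_t(w)$ is at most the mini-batch loss at $w$, which again gives the right inequality.

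**Lemma 1 (Look-Ahead Losses).** *Inequality (3) holds for all $k$ and $t$.*

*Proof.* By (1), $w_\tau-\theta_\tau=(\tau-1)(\theta_\tau-\theta_{\tau-1})$, where $\theta_0:=\theta_1$. Convexity and (5) give
$$
\tau\mu^k(\theta_\tau)-(\tau-1)\mu^k(\theta_{\tau-1})\le\mu^k(\theta_\tau)+\langle\nabla\mu^k(\theta_\tau),w_\tau-\theta_\tau\rangle\le\bar h_\tau^k(w_\tau).
$$
Sum over $\tau\le t$. $\square$

**Lemma 2 (Approaching Comparators).** *Suppose $u_1,u_2,\dots\in\Theta$ satisfy $\|w_{\tau+1}-u_{\tau+1}\|\le\|w_{\tau+1}-u_\tau\|$ for all $\tau$. Then*
$$
\sum_{\tau\le t}\big(y_\tau-h_\tau(u_\tau)\big)\le\tfrac32GD\sqrt t .
$$
*The hypothesis holds for constant sequences and for $u_\tau=\theta_\tau$.*

*Proof.* Let $d_\tau:=\|w_\tau-u_\tau\|\le D$. The hypothesis and nonexpansiveness of $\Pi$ give $d_{\tau+1}\le\|w_\tau-\eta_\tau v_\tau-u_\tau\|$. Expanding the square,
$$
y_\tau-h_\tau(u_\tau)\le\langle v_\tau,w_\tau-u_\tau\rangle\le\frac{d_\tau^2-d_{\tau+1}^2}{2\eta_\tau}+\frac{\eta_\tau G^2}2 .
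$$
Since $\eta_\tau$ decreases, the sum is at most $D^2/(2\eta_t)+\frac{G^2}2\sum_{\tau\le t}\eta_\tau\le\frac32GD\sqrt t$. For the last claim, note that $w_{\tau+1}-\theta_{\tau+1}=\frac{\tau}{\tau+1}(w_{\tau+1}-\theta_\tau)$. $\square$

The next lemma is the analysis of Neu (2015), written for conditional means.

**Lemma 3 (Sampler Regret).** *Let $Y_t:=\max_k\sum_{\tau\le t}\bar h_\tau^k(w_\tau)-\sum_{\tau\le t}y_\tau$ and $Q:=\sqrt{Kt\ln K}$. Then $\mathbb E[Y_t]\le5BQ$, and $\Pr[Y_t>(5+3\Lambda)BQ]\le2e^{-\Lambda}$ for every $\Lambda>0$.*

*Proof.* Let $L_\tau^k:=\sum_{l\le\tau}\hat z_l^k$ and $\Phi_\tau(\lambda):=-\lambda^{-1}\ln\big(K^{-1}\sum_ke^{-\lambda L_\tau^k}\big)$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
$$
\Phi_\tau(\lambda_\tau)-\Phi_{\tau-1}(\lambda_\tau)\ge\sum_kp_\tau^k\hat z_\tau^k-\frac{\lambda_\tau}2\sum_kp_\tau^k(\hat z_\tau^k)^2\ge z_\tau-\frac32\lambda_\tau\hat z_\tau^{k_\tau}.
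$$
By the power-mean inequality, $\Phi_\tau$ is nonincreasing in $\lambda$. Since $\lambda_\tau$ decreases, the left sides sum to at most $\Phi_t(\lambda_t)\le\min_kL_t^k+Q$.

Put $\bar z_\tau^k:=1-(\bar h_\tau^k(w_\tau)-a)/B$. We obtain
$$
\frac{Y_t}B\le Q+\frac32V+W,\qquad V:=\sum_{\tau\le t}\lambda_\tau\hat z_\tau^{k_\tau},\qquad W:=\max_k\sum_{\tau\le t}(\hat z_\tau^k-\bar z_\tau^k).
$$

For $0<\lambda\le\lambda_\tau$ and $x:=\lambda z_\tau\mathbb 1\{k_\tau=k\}/p_\tau^k$, we have $\lambda\hat z_\tau^k\le x/(1+x)\le\ln(1+x)$. Thus, for $\tau\le t$,
$$
\mathbb E\big[e^{\lambda_\tau\hat z_\tau^{k_\tau}}\mid\mathcal F_{\tau-1}\big]\le1+K\lambda_\tau,\qquad
\mathbb E\big[e^{\lambda_t\hat z_\tau^k}\mid\mathcal F_{\tau-1}\big]\le e^{\lambda_t\bar z_\tau^k}.
$$
Iterating, and using $K\sum_{\tau\le t}\lambda_\tau\le2Q$, gives $\mathbb E[e^V]\le e^{2Q}$ and $\mathbb E[e^{\lambda_tW}]\le K$. By Jensen's inequality, $\mathbb E[V]\le2Q$ and $\mathbb E[W]\le Q$, which proves the first claim.

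By Markov's inequality, outside an event of probability $2e^{-\Lambda}$ we have $V\le2Q+\Lambda$ and $W\le Q+\Lambda Q/\ln K$. The second claim follows from $Q\ge1$ and $1/\ln K\le3/2$. $\square$

For any comparator sequence allowed by Lemma 2, the three lemmas give
$$
tF(\theta_t)\le\sum_{\tau\le t}h_\tau(u_\tau)+\tfrac32GD\sqrt t+Y_t. \tag{6}
$$
The last two terms have total expectation at most $M\sqrt t$.

*Proof of Proposition 3.* Take $u_\tau=\theta^\star$ in (6). By (5), $\mathbb E[h_\tau(\theta^\star)]\le F^\star-\mathbb E[\Delta^{k_\tau}(\theta^\star)]$, which gives the stated inequality. Both terms on its left side are nonnegative. Hence
$$
\sum_{t\le T}\mathbb E[\mathcal E(\theta_t)]\le\sum_{t\le T}\frac M{\sqrt t}\le2M\sqrt T,\qquad \sum_{t\le T}\mathbb E[\Delta^{k_t}(\theta^\star)]\le M\sqrt T.\qquad\square
$$

*Proof of Proposition 4.* Take $t=T$ and $u_\tau=\theta_\tau$ in (6). Since $h_\tau(\theta_\tau)=f_\tau$ and $F(\theta_T)\ge F^\star$,
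$$
TF^\star\le\sum_{t\le T}\mathbb E[\mu^{k_t}(\theta_t)]+M\sqrt T.
$$
Therefore $\sum_{t\le T}b_t\le\sum_{t\le T}\mathbb E[\mathcal E(\theta_t)]+M\sqrt T\le3M\sqrt T$. $\square$

We will also need a high-probability form of (6). Fix $u\in\Theta$, $t\ge1$ and $\Lambda\ge1$. By the Azuma-Hoeffding inequality, $\sum_{\tau\le t}(h_\tau(u)-\bar h_\tau^{k_\tau}(u))\le B\sqrt{t\Lambda/2}\le\Lambda BQ$ except with probability $e^{-\Lambda}$. Together with (5), (6) and Lemma 3, this shows that with probability at least $1-3e^{-\Lambda}$,
$$
tF(\theta_t)\le\sum_{\tau\le t}\mu^{k_\tau}(u)+2\Lambda M\sqrt t. \tag{7}
$$

### C.3 Analysis of the Trajectory Sampler

The projection $\Pi$ is a monotone map. The map $x\mapsto x/\sqrt{1+\|x\|^2}$ is the gradient of a strictly convex function, so it is strictly monotone. Hence $P_t$ is strictly monotone, and therefore injective.

Before step $t$, a trajectory sampler knows $w_1,\dots,w_{t-1}$. For each $\tau\le t-2$ it can therefore compute $g_\tau=(w_\tau-P_\tau^{-1}(w_{\tau+1}))/\eta_\tau$, and then $y_\tau$. The copy of (2) that acts at step $t$ needs nothing else.

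By convexity of the squared norm, $\|P_\tau(x)-u\|^2\le\|x-u\|^2+D^2/\tau$ for $u\in\Theta$. This adds at most $\sum_{\tau\le t}D^2/(2\tau\eta_\tau)\le GD\sqrt t$ to the bound of Lemma 2.

The proof of Lemma 3 allows the conditional means to depend arbitrarily on the past, so it applies to each copy. The regret $Y_t$ is at most the sum of the regrets of the two copies. Thus $\mathbb E[Y_t]\le5B\sqrt{2Kt\ln K}$.

Lemma 1 is unchanged. The proofs of Propositions 3 and 4 therefore hold with $\frac52GD+5B\sqrt{2K\ln K}\le2M$ in place of $M$. $\square$

### C.4 Proof of Theorem 6

We use two families of instances, each indexed by a uniformly random $\sigma\in\{\pm1\}^J$. In both, sample $t$ reveals a coordinate $j_t$ and a sign $\xi_t$ with mean $\alpha\sigma_{j_t}$, where $\alpha=x\sqrt{J/T}\le1/2$. Given the past, $j_t$ is independent of $\sigma$. Let $\hat\theta\in\Theta$ be any function of all $T$ samples and the algorithm's randomness.

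The likelihood factorizes over coordinates. Given the history, the $\sigma_j$ are therefore independent, with log-odds
$$
L_j=\ln\frac{1+\alpha}{1-\alpha}\sum_{t:\,j_t=j}\xi_t .
$$
Any guess of $\sigma_j$ is correct with posterior probability at most $(1+e^{-|L_j|})^{-1}$.

Let $n_j$ be the number of samples with $j_t=j$. Given $\sigma$, the variables $\mathbb 1\{j_t=j\}(\xi_t-\alpha\sigma_j)$ are martingale differences. Hence $\mathbb E|\sum_{t:j_t=j}\xi_t|\le\alpha\,\mathbb E[n_j]+\sqrt{\mathbb E[n_j]}$. Put $\bar L:=J^{-1}\sum_j|L_j|$. The bound $\ln\frac{1+\alpha}{1-\alpha}\le3\alpha$ and the Cauchy-Schwarz inequality give
$$
\mathbb E[\bar L]\le\frac{3\alpha(\alpha T+\sqrt{JT})}J=3(x^2+x). \tag{8}
$$

*First family.* Set $J=\lfloor K/2\rfloor\ge K/3$, $x=\sqrt{\ln K}/10$, $r=C\alpha/(4G)$ and $\Theta=[-r,r]^J$. The conditions on $T$ ensure that $\alpha\le1/2$ and that the diameter $CJ\sqrt{\ln K}/(20G\sqrt T)$ is at most $D$.

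There is one source for each $(j,\zeta)\in[J]\times\{\pm1\}$, with one source duplicated if $K$ is odd. It returns $X=(j,\zeta,\xi)$, and
$$
\ell(\theta,X)=\frac C2+\zeta\Big(\frac C4\xi-G\theta_j\Big)\in[0,C].
$$
Its expected loss is $C/2+\zeta G(r\sigma_j-\theta_j)$. Hence $\mathcal E(\theta)=G\|\theta-r\sigma\|_\infty$, which is at least $Gr$ unless all signs of $\theta$ agree with $\sigma$.

By (8), $\mathbb E[\bar L]\le\frac12\ln K$, so $\bar L\le\ln K$ with probability at least $1/2$. On that event, by Jensen's inequality, the posterior probability that all signs of $\hat\theta$ are correct is at most
$$
\prod_j\frac1{1+e^{-|L_j|}}\le\frac1{1+\sum_je^{-|L_j|}}\le\frac1{1+Je^{-\bar L}}\le\frac34 .
$$
Therefore $\mathbb E[\mathcal E(\hat\theta)]\ge Gr/8\ge\frac C{560}\sqrt{K\ln K/T}$.

*Second family.* Suppose $\kappa\ge1$. Set $J=\lfloor\kappa^2\rfloor$, $x=1/10$, $r=C/(2G)$ and $\Theta=[-r,r]^J$, whose diameter is at most $D$. Every source returns $X=(j,\xi)$ with $j$ uniform, and $\ell(\theta,X)=C/2-G\xi\theta_j\in[0,C]$.

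Here $\mathcal E(\theta)=\frac{G\alpha}J\sum_j(r-\sigma_j\theta_j)$, which is at least $C\alpha/2$ times the fraction of wrong signs. By (8) and Jensen's inequality, the expected fraction of wrong signs is at least $\frac12e^{-0.33}\ge\frac13$. Since $J\ge\kappa^2/2$, we get $\mathbb E[\mathcal E(\hat\theta)]\ge C\alpha/6\ge GD/(85\sqrt T)$.

If $\kappa<1$, then $GD\le C\sqrt{K\ln K}$. So in all cases, one of the two families gives
$$
\mathbb E[\mathcal E(\hat\theta)]\ge\frac{GD+C\sqrt{K\ln K}}{1120\sqrt T}
$$
for every $\hat\theta$. Apply this to each $\theta_t$, sum with weights $\omega_t^\gamma$, and fix a $\sigma$ that attains at least the average. The identity $R^{\gamma,\gamma}=\sum_t\omega_t^\gamma(\mathcal E(\theta_t)+\Delta^{k_t}(\theta^\star))$ completes the proof. $\square$

### C.5 Proof of Theorem 7

The sampler's numbers $s_k$ estimate how far each source can fall below the optimal value at a nearly optimal parameter. For $\epsilon>0$, define
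$$
S_k(\epsilon):=\max\{F^\star+\epsilon-\mu^k(\theta):\ \theta\in\Theta,\ \mathcal E(\theta)\le\epsilon\}\in[\epsilon,\ C+\epsilon].
$$

**Lemma 4 (Slacks).**

*(a) $S_k(\epsilon)\le S_k(r\epsilon)\le rS_k(\epsilon)$ for $r\ge1$.*

*(b) $\Delta^k(\theta)\le(1+\mathcal E(\theta)/\epsilon)\,S_k(\epsilon)$ for all $\theta\in\Theta$.*

*(c) There is a probability vector $q$ such that $\sum_jq_j\mu^j(\theta)\ge F^\star$ for all $\theta$, and $q_kS_k(\epsilon)\le\epsilon$ for all $k$.*

*Proof.* (a) Monotonicity is immediate. If $\mathcal E(\theta)\le r\epsilon$, put $\theta':=\theta^\star+(\theta-\theta^\star)/r$. By convexity, $\mathcal E(\theta')\le\epsilon$ and $F^\star+\epsilon-\mu^k(\theta')\ge(F^\star+r\epsilon-\mu^k(\theta))/r$.

(b) By definition, $\Delta^k(\theta)\le S_k(\epsilon+\mathcal E(\theta))$. Apply (a).

(c) The minimax theorem gives $q$ with the first property. If $\mathcal E(\theta)\le\epsilon$, the numbers $F^\star+\epsilon-\mu^j(\theta)$ are nonnegative and have $q$-average at most $\epsilon$. Keep only the term $j=k$ and maximize over $\theta$. $\square$

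Fix a phase. Write $S_j:=S_j(\epsilon)$, and let $u_j$ attain the maximum defining $S_j$. We show by induction over phases that, with high probability,
$$
S_j/12\le s_j\le28S_j\qquad\text{for all }j. \tag{9}
$$
This holds in phase $0$, where $s_j=C$ and $S_j\in[C,2C]$.

Assume (9) for the current phase. By Lemma 4(c) and $S_j\ge\epsilon$, we have $1/28\le\sum_j\epsilon/s_j\le12K$. Together with Lemma 4(b), this gives
$$
\frac{\epsilon}{336KS_j}\le\pi_j\le\frac{336\,\epsilon}{S_j},\qquad
\sum_j\pi_j\Delta^j(\theta)\le336K\big(\epsilon+\mathcal E(\theta)\big)\quad\text{for all }\theta. \tag{10}
$$

**The simulation finishes in time.** Fix a block $(k,\nu)$. Denote the virtual expected losses by $\tilde\mu$ and the selected virtual sources by $\tilde k_l$. The virtual expected losses are convex, and their maximum is
$$
\tilde F(\theta)=F(\theta)+\max\{0,\ 3\epsilon-\nu\Delta^k(\theta)\}.
$$
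For the analysis, let the simulation run to completion without the cutoff at $H$. Each accepted mini-batch is fresh, so the simulation has exactly the law of LEXP-AOGD on the virtual problem. Our parameters satisfy $2\Lambda M'\le\epsilon\sqrt n$.

Outside an event of probability $O(Kne^{-\Lambda})$, the following three statements hold for all $m\le n$ and $j\in[K]$. First, by (7),
$$
m\tilde F(x_m)\le\sum_{l\le m}\tilde\mu^{\tilde k_l}(u_j)+\epsilon\sqrt{nm}. \tag{11}
$$
Second, by the Azuma-Hoeffding inequality for the choice of $j_l$ given $\tilde k_l$,
$$
\sum_{l\le m}\tilde\mu^{\tilde k_l}(u_j)\le\sum_{l\le m}\mu^{j_l}(u_j)+3\epsilon m+\epsilon\sqrt{nm}. \tag{12}
$$
Third, since waiting times are geometric, request $m$ takes at most $2\Lambda/\pi_{j_m}$ steps.

Combining (11), (12) and $\tilde F\ge F^\star$ gives
$$
\sum_{l\le m}\big(F^\star+\epsilon-\mu^{j_l}(u_j)\big)\le6\epsilon\sqrt{nm}.
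$$
Every summand is nonnegative, and those with $j_l=j$ equal $S_j$. So at most $6\epsilon\sqrt{nm}/S_j$ of the first $m$ requests are for source $j$. By (10), the first $m$ requests take at most $4032\Lambda K^2\sqrt{nm}\le H\sqrt{m/n}$ steps. In particular, the simulation finishes within $H$ steps.

**The played parameters are nearly optimal.** Since $\tilde F(u_j)\le F^\star+4\epsilon$, inequality (11) gives $\mathcal E(x_m)\le5\epsilon\sqrt{n/m}$. If request $m$ is pending at step $\tau$ of the block, then $\tau\le H\sqrt{m/n}$, so $\mathcal E(x_m)\le5\epsilon H/\tau$. After the simulation, the optimizer plays $x_n$, and $\mathcal E(x_n)\le5\epsilon$. Therefore
$$
\sum_{t\in\text{block}}\mathcal E(\theta_t)\le10\,\epsilon H\big(1+\ln(2H)\big). \tag{13}
$$

**Some block reveals the slack of source $k$.** By Lemma 4(b), every block has $\Delta^k(x_n)\le6S_k$. We claim that for some $\nu$, block $(k,\nu)$ has
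$$
\epsilon+\Delta^k(x_n)\ge S_k/6. \tag{14}
$$
This is immediate if $S_k<4\epsilon$. Otherwise, since $S_k-\epsilon\le C$, the grid contains a $\nu$ with $3\epsilon\le\nu(S_k-\epsilon)<6\epsilon$. As $\Delta^k(u_k)\ge S_k-\epsilon$, this block has $\tilde F(u_k)=F(u_k)\le F^\star+\epsilon$. Then (11) gives $\tilde F(x_n)\le F^\star+2\epsilon$. This forces $\nu\Delta^k(x_n)\ge\epsilon$, and (14) follows.

**The sampler's estimates are accurate.** We have $n\epsilon^2\ge KC^2$ and $\epsilon\le S_j\le2C$. By (10),
$$
H\pi_j\ge\frac{c\,\Lambda K^2C^2}{336\,S_j^2}\ge\frac{c\,\Lambda}{336}.
$$
Apply Chernoff's bound to the number of draws of source $j$ in the last $H$ steps, and Hoeffding's inequality to their average. For sufficiently large $c$, outside an event of probability $3Ke^{-\Lambda}$, every $j$ satisfies
$$
|\bar f_j-\mu^j(x_n)|\le C\sqrt{\frac{\Lambda}{H\pi_j}}\le\frac{s_j}{336K}\le\frac{S_j}{12K}.
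$$
The maximum in the definition of $\hat\Delta_{k,\nu}$ is then at most $F(x_n)$. By Lemma 4(c), it is at least
$$
\sum_jq_j\Big(\mu^j(x_n)-\frac{S_j}{6K}\Big)\ge F^\star-\frac\epsilon6\ge F(x_n)-6\epsilon .
$$
Consequently,
$$
\Delta^k(x_n)-6\epsilon-\frac{S_k}{12}\le\hat\Delta_{k,\nu}\le\Delta^k(x_n)+\frac{S_k}{12}.
$$
With (14) and $\Delta^k(x_n)\le6S_k$, this places the updated $s_k$ in $[S_k(\epsilon)/12,\ 14S_k(\epsilon)]$. Lemma 4(a) now gives (9) at accuracy $\epsilon/2$, which completes the induction.

**Summing over phases.** Write $\epsilon_i$ and $H_i$ for the parameters of phase $i$. Its length is $T_i=2K(i+1)H_i$. We have $T_{i+1}\le8T_i$ and, for $i=O(\Lambda)$,
$$
\epsilon_i\sqrt{T_i}=\tilde O\big((C+GD)K^2\big).
$$
If $T<T_0$, then $\sum_t(o_t+b_t)\le2CT\le2\epsilon_0\sqrt{T_0T}$, which is within the claimed bound.

Otherwise $O(\ln T)$ phases begin by time $T$, and each has $T_i\le8T$. The exceptional events above have total probability $O(Te^{-\Lambda})=O(1/T)$.

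Whether (9) holds is determined before a phase begins. During the phase, $k_t$ has law $\pi$ given the past and $\theta_t$. We may therefore apply (10) at both $\theta_t$ and $\theta^\star$, and then (13), to get
$$
\sum_{t\le T}(o_t+b_t)\le O(K\ln T)\sum_i\epsilon_iT_i+O(KC)=\tilde O\big((C+GD)K^3\sqrt T\big).
$$
The term $O(KC)$ accounts for the exceptional events. Adding a random restart and applying Proposition 1 proves the theorem. $\square$
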